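# A FINSLER LEMMA FOR CUBIC FORMS AND THE $q$-COPOSITIVITY OF QUADRATIC MAPPINGS ON POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Zheng, and Huang based an existence theorem for weakly homogeneous variational inequalities on $q$-copositivity, and asked how this property can be recognized. We answer their question for polynomial mappings of degree at most two on polyhedra. The answer comes from a Finsler lemma for cubic forms $\Phi$ and $\Psi$, with $\Psi$ nonnegative on a polyhedral cone: some $\Phi+\lambda\Psi$ is nonnegative on the cone as soon as this holds, with varying $\lambda$, on every subcone with three generators. In particular, on a pointed polyhedral cone, the sum of a homogeneous quadratic mapping $h$ and a linear mapping $B$ is $q$-copositive if and only if $h$ is copositive and $\langle Bx,x\rangle$ is bounded below on every half-line of the cone along which $\langle h(x),x\rangle$ is constant. For a cubic polynomial on any polyhedron, we show that the slopes of its affine minorants form a polyhedron and that its only possible orders of decrease at infinity are $1$, $3/2$, $2$, and $3$. We also characterize its local minimizers. The reduction to low dimensions, the polyhedrality, and the finite list of orders all fail one degree higher.

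**Key words.** variational inequality, $q$-copositivity, copositive tensor, Finsler lemma, cubic programming

**AMS subject classifications.** 90C33, 90C26, 15A69

## 1. Introduction.

Copositivity is a standard hypothesis in existence theorems for variational inequalities (VIs) on unbounded sets [6, 10]. It was used by Gowda [9] for polynomial complementarity problems, by Gowda and Sossa [11] for weakly homogeneous VIs, and by Hieu [12] for polynomial VIs. Ma, Zheng, and Huang [16] replaced it by the $q$-copositivity of [13], which only requires $\langle f(x),x\rangle$ to have a linear minorant.

Two related questions were raised in [16, section 7]. How can one tell whether a mapping is $q$-copositive? What must be added to the copositivity of its leading term? The sufficient conditions given there require the mapping, or its remainder after the leading term, to be bounded. Copositivity tests such as [18] can examine one candidate $q$, but failure for any number of candidates does not exclude the others.

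We answer both questions for quadratic mappings on polyhedra. After homogenization, they lead to a problem of the type studied by Finsler [7]: given cubic forms $\Phi$ and $\Psi\ge0$ on a polyhedral cone, is $\Phi+\lambda\Psi\ge0$ for some $\lambda$? The difficulty lies at the common zeros of the two forms. For quadratic forms, the problem was solved by Dickinson and Hildebrand [4]. Our main result solves it for cubic forms. In every dimension, the only obstruction is a sign pattern on three vectors of the cone.

We also obtain cubic counterparts of several theorems of quadratic programming. Andronov, Belousov, and Shironin [2] extended the Frank–Wolfe theorem [8] to cubic polynomials; see Klatte [14]. We prove that the linear terms for which a cubic program is solvable form a polyhedron, and we find all rates at which such a program can be unbounded. Local minimizers were characterized by Majthay [17] and Contesse [3] for quadratic programs, and by Ahmadi and Zhang [1] for unconstrained cubics. We characterize them for cubics with linear constraints. The device of sliding a point along a half-line into a face of lower dimension, used throughout, comes from proofs of the Frank–Wolfe theorem and its cubic extension.

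Section 2 contains the notation and three lemmas. The main result is proved in section 3 and applied to $q$-copositivity in section 4. Section 5 treats affine minorants and orders of decrease. Section 6 gives consequences for VIs and cubic programs. Section 7 shows what fails for mappings of degree three, and section 8 concludes.

## 2. Preliminaries.

Let $\mathbb H$ be a finite dimensional real Hilbert space. Polyhedra are convex and, when used as domains, nonempty. We write $K^\infty$ and $K^*$ for the recession cone and the dual cone of $K$. A polyhedron is *pointed* if it contains no line. Intersecting with orthants splits every polyhedron into finitely many pointed ones, and splits cones into cones. The letters $c,c'$ denote positive constants that may change from line to line.

The problem $\mathrm{VI}(f,K,p)$ asks for $x\in K$ with $\langle f(x)+p,y-x\rangle\ge0$ for all $y\in K$. Its solution set is $\mathrm{SOL}(f,K,p)$. A *quadratic mapping* is a polynomial mapping of degree at most two, and a *cubic polynomial* has degree at most three. The leading homogeneous part of a polynomial mapping $f$ is $f^\infty$.

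**Definition 2.1** ([13]). *A mapping $f$ is $q$-copositive on $K$ if, for some $q\in\mathbb H$, we have $\langle f(x),x\rangle\ge\langle q,x\rangle$ on $K$.*

For polynomial mappings, the main result of [16] reads as follows.

**Theorem 2.2** ([16, Theorem 3.1]). *Let $K$ be a nonempty closed convex set, $f$ be a nonzero polynomial mapping with $f(0)=0$, and $\mathcal S:=\mathrm{SOL}(f^\infty,K^\infty,0)$. Assume that $f$ is $q$-copositive on $K$, that some $\hat x\in K$ satisfies $\langle f(x),\hat x\rangle\le0$ on $K$, and that $p+q\in\mathrm{int}(\mathcal S^*)$. Then $\mathrm{SOL}(f,K,p)$ is nonempty and compact.*

We use two classical attainment theorems.

**Proposition 2.3.** *Let $K$ be a polyhedron.*

(a) ([5, 8]) *A polynomial of degree at most two that is bounded below on every half-line in $K$ attains its minimum on $K$.*

(b) ([2, 14]) *A cubic polynomial that is bounded below on $K$ attains its minimum on $K$.*

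Forms are identified with their symmetric multilinear forms, so that $Q(x)=Q[x,x]$ and $\Theta(x)=\Theta[x,x,x]$. For a cubic form $\Theta$, put
$$J_\Theta(d,u,w):=\big(\Theta[d,d,d],\ \Theta[d,d,u],\ \Theta[d,d,w],\ \Theta[d,u,u],\ \Theta[d,u,w]\big).$$
Its entries $J_1,\dots,J_5$ satisfy
$$\Theta(d+\varepsilon^2u+\varepsilon^3w)=J_1+3\varepsilon^2J_2+3\varepsilon^3J_3+3\varepsilon^4J_4+6\varepsilon^5J_5+O(\varepsilon^6).\tag{2.1}$$
Write $J\succeq0$ if $J=0$ or its first nonzero entry is positive. For a convex cone $C$, (2.1) gives
$$\Theta\ge0\text{ on }C\quad\Longrightarrow\quad J_\Theta(d,u,w)\succeq0\quad\forall d,u,w\in C.\tag{2.2}$$

Two geometric facts will be used repeatedly. First, let $K=\{x:\langle g_i,x\rangle\ge b_i\ \forall i\}$ be a pointed polyhedron and $0\ne d\in K^\infty$. Every $x\in K$ can be written as
$$x=y+sd,\qquad s:=\min_{i:\,\langle g_i,d\rangle>0}\frac{\langle g_i,x\rangle-b_i}{\langle g_i,d\rangle}\ge0,\tag{2.3}$$
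where $y$ lies in a proper face of $K$.

Second, let $C\ne\{0\}$ be a pointed polyhedral cone. We always choose $e$ with $\langle e,\cdot\rangle>0$ on $C\setminus\{0\}$ and denote the polytope $\{x\in C:\langle e,x\rangle=1\}$ by $\Delta$. For $d\in\Delta$ and $\mu>0$, define
$$N(d,\mu):=\{z+\mu\langle e,z\rangle d:z\in C\}.$$
This is a polyhedral subcone of $C$ containing $d$. It meets $\Delta$ in $(\Delta+\mu d)/(1+\mu)$. Because $\Delta$ is a polytope, these sets are neighborhoods of $d$ in $\Delta$, and they decrease to $\{d\}$ as $\mu\to\infty$. Hence, however $\mu$ is chosen for each $d$, finitely many of the cones $N(d,\mu)$ cover $C$.

In the next three lemmas, $C$ is a pointed polyhedral cone. The first is the estimate underlying the optimality conditions of [3, 17].

**Lemma 2.4.** *Let $\ell$ be a linear form that is nonnegative on $C$, and $Q$ be a quadratic form that is nonnegative on $C\cap\ker\ell$. Then $Q(z)+\mu\langle e,z\rangle\ell(z)\ge0$ on $C$ for all large $\mu$.*

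*Proof.* Write $z\in C$ as a nonnegative combination of the vertices of $\Delta$. Split it as $z=z'+z''$, where $z'$ collects the vertices at which $\ell$ vanishes. Then $\ell(z)\ge c\langle e,z''\rangle$, while
$$Q(z)=Q(z')+Q[z'',z+z']\ge-c'\langle e,z''\rangle\langle e,z\rangle.$$
Any $\mu\ge c'/c$ will do. ∎

**Lemma 2.5.** *Let $\Theta$ be a cubic form and $d\in\Delta$ with $\Theta(d)=0$. Suppose that $\Theta[d,d,z]\ge0$ for all $z\in C$, and that $\Theta[d,z,z]\ge0$ for those $z\in C$ with $\Theta[d,d,z]=0$. Then, for all large $\mu$,*
$$\Theta(y+sd)\ge\Theta(y)\quad\forall y\in N(d,\mu),\ s\ge0.\tag{2.4}$$
*The hypotheses hold, in particular, if $\Theta\ge0$ on $C$ and $\Theta(d)=0$.*

*Proof.* For $x=z+\mu\langle e,z\rangle d$ with $z\in C$, we have
$$\Theta[d,x,x]=\Theta[d,z,z]+2\mu\langle e,z\rangle\Theta[d,d,z].$$
By Lemma 2.4, this is nonnegative when $\mu$ is large. Thus the derivative of $\Theta$ in the direction $d$ is nonnegative on $N(d,\mu)$, which contains $y+sd$ for all $s\ge0$. The last assertion follows from (2.2) with $w=0$. ∎

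The third lemma is the criterion of Dickinson and Hildebrand [4], written for a pointed polyhedral cone. We include a short proof.

**Lemma 2.6.** *Let $Q,R$ be quadratic forms with $R\ge0$ on $C$. Suppose that, for all $u,w\in C$,*
$$R(u)=0\ \Rightarrow\ Q(u)\ge0,\qquad R(u)=Q(u)=R[u,w]=0\ \Rightarrow\ Q[u,w]\ge0.$$
*Then $Q+\lambda R\ge0$ on $C$ for all large $\lambda$.*

*Proof.* We use induction on $\dim C$, the case $C=\{0\}$ being trivial. If $Q$ and $R$ have no common zero in $\Delta$, then near each point of $\Delta$ some $Q+\lambda R$ is positive, and compactness finishes the proof.

Otherwise, let $u\in\Delta$ be a common zero. Then $R[u,\cdot]\ge0$ on $C$. Applying the second hypothesis to the vertices of $\Delta$, we get $(Q+\lambda R)[u,\cdot]\ge0$ on $C$ for large $\lambda$. Hence $(Q+\lambda R)(y+su)\ge(Q+\lambda R)(y)$ for $y\in C$ and $s\ge0$. By (2.3), it remains to treat the proper faces of $C$, where the induction hypothesis applies. ∎

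## 3. Main result.

Let $\Phi,\Psi$ be cubic forms with $\Psi\ge0$ on a cone $C$. We say that $\Psi$ *dominates* $\Phi$ on $C$ if $\Phi+\lambda\Psi\ge0$ on $C$ for some $\lambda\ge0$, and hence for all larger $\lambda$.

A triple $(d,u,w)\in C^3$ is an *obstruction of index* $i\in\{1,\dots,5\}$ if

- the first $i$ entries of $J_\Psi(d,u,w)$ vanish, and
- the first $i-1$ entries of $J_\Phi(d,u,w)$ vanish and its $i$th entry is negative.

**Theorem 3.1.** *Let $C$ be a polyhedral cone and $\Phi,\Psi$ be cubic forms with $\Psi\ge0$ on $C$. The following statements are equivalent:*

(a) *$\Psi$ dominates $\Phi$ on $C$;*

(b) *$\Psi$ dominates $\Phi$ on $\mathrm{cone}\{d,u,w\}$ for all $d,u,w\in C$;*

(c) *there is no obstruction in $C$.*

*Proof.* Clearly (a) implies (b). At an obstruction, the first nonzero entry of $J_{\Phi+\lambda\Psi}$ is negative for every $\lambda$. So (b) implies (c) by (2.2).

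Assume (c). This condition passes to subcones, and domination passes to finite unions. We may therefore suppose that $C$ is pointed and argue by induction on $\dim C$, starting from $C=\{0\}$. It suffices to prove, for each $d\in\Delta$, domination on some $N(d,\mu)$.

If $\Psi(d)>0$ or $\Phi(d)>0$, this follows from continuity. Since there is no obstruction of index 1, the only other case is $\Phi(d)=\Psi(d)=0$. We treat it in three steps, writing $\Theta_\lambda:=\Phi+\lambda\Psi$.

(I) Let $v$ be a vertex of $\Delta$. By (2.2), $\Psi[d,d,v]\ge0$. If equality holds, then $\Phi[d,d,v]\ge0$, since there is no obstruction of index 2. Let $G$ be the cone generated by the vertices at which both numbers vanish. For all large $\lambda$, the linear form $\Theta_\lambda[d,d,\cdot]$ is positive at the remaining vertices. It is therefore nonnegative on $C$, and its zero set in $C$ is exactly $G$.

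(II) Consider the quadratic forms $Q:=\Phi[d,\cdot,\cdot]$ and $R:=\Psi[d,\cdot,\cdot]$. For $u,w\in G$,
$$J_\Phi(d,u,w)=(0,0,0,Q(u),Q[u,w]),\qquad J_\Psi(d,u,w)=(0,0,0,R(u),R[u,w]).$$
Thus $R\ge0$ on $G$ by (2.2). The absence of obstructions of indices 4 and 5 gives the two hypotheses of Lemma 2.6 on $G$. Hence $\Theta_\lambda[d,z,z]\ge0$ on $G$ for all large $\lambda$.

(III) Fix $\lambda_0$ for which (I) and (II) both hold. Lemma 2.5 applies to $\Theta_{\lambda_0}$ and also to $\Psi$. Choose one cone $N=N(d,\mu)$ on which both satisfy (2.4). Then
$$\Theta_\lambda(y+sd)\ge\Theta_\lambda(y)\quad\forall y\in N,\ s\ge0,\ \lambda\ge\lambda_0.\tag{3.1}$$
The cone $N$ has finitely many proper faces, each of dimension less than $\dim C$. By induction, some $\lambda\ge\lambda_0$ makes $\Theta_\lambda$ nonnegative on all of them. Now (2.3) and (3.1) give $\Theta_\lambda\ge0$ on $N$. ∎

*Remark* 3.2. No uniformity of $\lambda$ is assumed in (b). By homogenization, the theorem is also a statement about exact penalties. If $\varphi$ and $\psi\ge0$ are cubic polynomials on a polytope, then some $\varphi+\lambda\psi$ is nonnegative there if and only if every triangle in the polytope, possibly degenerate, admits such a $\lambda$.

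Two generators are not enough in (b).

*Example* 3.1. Let $C=\mathbb R^3_+$, $\Phi=-x_1x_2x_3$, and $\Psi=x_1x_3^2+x_2^3$. The unit vectors $(e_1,e_2,e_3)$ form an obstruction of index 5.

On the other hand, $\Phi+\lambda\Psi\ge0$ wherever $x_3=0$ or $x_2\le\lambda x_3$. On a two-dimensional subcone containing $e_1$, the ratio $x_2:x_3$ is constant, so $\Psi$ dominates $\Phi$ there. On a closed subcone not containing $e_1$, the form $\Psi$ can vanish only on the ray through $e_3$, near which $x_2\le x_3$. Domination then follows from compactness.

The theorem also describes the faces of the cone of copositive third-order symmetric tensors, as [4] does for matrices.

**Corollary 3.3.** *Let $\mathcal C$ be the cone of cubic forms that are nonnegative on a polyhedral cone $C$, and let $\Psi\in\mathcal C$. A form $\Phi$ lies in the span of the minimal face of $\mathcal C$ containing $\Psi$ if and only if, for all $d,u,w\in C$ and $i\le5$, the first $i$ entries of $J_\Phi(d,u,w)$ vanish whenever those of $J_\Psi(d,u,w)$ do.*

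*Proof.* The span consists of the $\Phi$ such that $\Psi$ dominates both $\Phi$ and $-\Phi$. Apply Theorem 3.1 to both. ∎

## 4. Necessary and sufficient conditions for the $q$-copositivity.

Let $\varphi$ be a cubic polynomial whose homogeneous part of degree three is $T$. We call $\varphi$ *linearly bounded below* on $K$ if $\varphi(x)\ge-c(1+\|x\|)$ on $K$ for some $c$. Consider the following conditions, required for all $a\in K$ and $d,u\in K^\infty$:

- **(H1)** $T(d)\ge0$.
- **(H2)** If $T(d)=0$, then $\nabla^2\varphi(a)[d,d]\ge0$.
- **(H3)** If $T(d)=T[d,d,u]=T[d,u,u]=\nabla^2\varphi(a)[d,d]=0$, then $\nabla^2\varphi(a)[d,u]\ge0$.

For a polyhedron $K$, let $\widehat K\subseteq\mathbb H\times\mathbb R$ be the closed cone generated by $K\times\{1\}$. It is polyhedral, its points $\xi=(x,t)$ with $t=0$ form $K^\infty\times\{0\}$, and it is pointed if $K$ is. The homogenization $\Phi(x,t):=t^3\varphi(x/t)$ is a cubic form with
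$$\Phi[(d,0),(u,0),(w,0)]=T[d,u,w],\qquad 6\,\Phi[(d,0),(u,0),(a,1)]=\nabla^2\varphi(a)[d,u].\tag{4.1}$$
When $K$ is pointed, we choose $e$ for $\widehat K$ and put $\Lambda(\xi):=t^2\langle e,\xi\rangle$. For $\delta=(d,0)$,
$$\Lambda(\delta)=0,\qquad\Lambda[\delta,\delta,\xi]=0,\qquad3\Lambda[\delta,\xi,\xi]=t^2\langle e,\delta\rangle.\tag{4.2}$$

**Theorem 4.1.** *For a cubic polynomial $\varphi$ and a polyhedron $K$, the following statements are equivalent:*

(a) *$\varphi$ is linearly bounded below on $K$;*

(b) *$\varphi$ is linearly bounded below on $a+\mathrm{cone}\{d,u\}$ for all $a\in K$ and $d,u\in K^\infty$;*

(c) *(H1)–(H3) hold.*

*Proof.* Clearly (a) implies (b). If (H1) or (H2) fails, then $\varphi(a+sd)$ tends to $-\infty$ like $-s^3$ or $-s^2$, respectively. If (H3) fails, then $d\ne0$, and Taylor's formula gives
$$\varphi(a+su+\nu s^2d)=s^3\big(T(u)+\nu\nabla^2\varphi(a)[d,u]\big)+O(s^2).\tag{4.3}$$
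The bracket is negative for large $\nu$, while the argument has norm of order $s^2$. Thus (b) implies (c).

Assume (c). It passes to subpolyhedra, so we may suppose that $K$ is pointed. It is enough to show that $\Lambda$ dominates $\Phi$ on $\widehat K$. Otherwise, Theorem 3.1 gives an obstruction $(\delta,\eta,\zeta)$ of some index $i$. Since $\delta\ne0$ and $\Lambda(\delta)=0$, we have $\delta=(d,0)$ with $d\in K^\infty$.

Condition (H1) excludes $i=1$, so $T(d)=0$. By (H2), (4.1), and continuity, $\Phi[\delta,\delta,\cdot]\ge0$ on $\widehat K$. This excludes $i=2,3$. Hence $\Lambda[\delta,\eta,\eta]=0$, and (4.2) gives $\eta=(u,0)$ with $u\in K^\infty$.

If $i=4$, or if $i=5$ and the last coordinate of $\zeta$ is zero, we contradict (2.2) for $T$ on $K^\infty$. In the remaining case, $i=5$ and $\zeta$ is a positive multiple of some $(a,1)$ with $a\in K$. By (4.1), this contradicts (H3). ∎

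**Theorem 4.2.** *Let $f$ be a quadratic mapping, $\varphi(x):=\langle f(x),x\rangle$, and $K$ be a polyhedron.*

(a) *If $\mathrm{int}(K^*)\ne\emptyset$, then $f$ is $q$-copositive on $K$ if and only if (H1)–(H3) hold.*

(b) *If $K$ is pointed or contains the origin, then $f$ is $q$-copositive on $K$ if and only if it is $q$-copositive on $K\cap E$ for every linear subspace $E$ with $\dim E\le3$. The vector $q$ may depend on $E$.*

*Proof.* (a) Choose $g$ with $\langle g,x\rangle\ge\|x\|$ on $K$. If $\varphi$ is linearly bounded below, then $\varphi(x)\ge-c\|x\|$ on $K$, because $f$ is bounded on the unit ball. So $q=-cg$ works. The converse is obvious, and Theorem 4.1 gives the claim.

(b) Only sufficiency needs proof. Suppose first that $K$ is pointed and $0\notin K$. Some affine function is at least $\|x\|$ on $K$, and some linear function is at least $1$ on $K$. Combining them shows that $\mathrm{int}(K^*)\ne\emptyset$. Each set in Theorem 4.1(b) lies in a subspace of dimension at most three, so that theorem and part (a) apply.

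Now let $0\in K$. Subtracting a constant from $f$, we may assume that $f(0)=0$. Write the polyhedral cone $\Gamma:=\mathbb R_+K$ as $\{x:\langle g_i,x\rangle\ge0\ \forall i\}$ and put $g:=\sum_ig_i$. Then $\langle g,\cdot\rangle\ge0$ on $\Gamma$, with equality only on $\Gamma\cap(-\Gamma)$.

Let $\dim E\le3$ and $\varphi\ge\langle q,\cdot\rangle$ on $K\cap E$. Since $\varphi(x)=O(\|x\|^2)$ near $0$, we have $\langle q,\cdot\rangle\le0$ on $\Gamma\cap E$. Therefore $\langle q,\cdot\rangle$ vanishes at each generator of $\Gamma\cap E$ at which $\langle g,\cdot\rangle$ does. For large $\lambda$, it follows that
$$\varphi+\lambda\langle g,\cdot\rangle\ge\langle q+\lambda g,\cdot\rangle\ge0\quad\text{on }K\cap E.$$
Thus $\Psi(x,t):=t^2\langle g,x\rangle$ dominates $\Phi$ on $\widehat K\cap(E\times\mathbb R)$. Any three points of $\widehat K$ lie in such a set. By Theorem 3.1, some $\Phi+\lambda\Psi$ is nonnegative on $\widehat K$, and $q=-\lambda g$ works on $K$. ∎

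Polyhedra that contain a line and miss the origin are covered by Corollary 5.3. On pointed cones, the criterion becomes simpler and can be reduced to finitely many quadratic programs. For this we need the following lemma. Its estimate is a cubic counterpart of the square-root error bound of Luo and Sturm [15].

**Lemma 4.3.** *Let a cubic form $T$ be nonnegative on a polyhedral cone $C$, and put $Z:=\{x\in C:T(x)=0\}$. Then $Z$ is a finite union of polyhedral cones, and $T(x)\ge c\,\mathrm{dist}(x,Z)^3$ on $C$.*

*Proof.* Both assertions pass to finite unions of cones. So we take $C$ pointed, use induction on its dimension, and prove them on some $N(d,\mu)$ for each $d\in\Delta$. If $T(d)>0$, then $T(x)\ge c\|x\|^3$ on such a cone, which is enough.

If $T(d)=0$, choose $\mu$ by Lemma 2.5 and put $N:=N(d,\mu+1)$. We claim that $y+\mathbb R_+d\subseteq Z$ for every $y\in Z\cap N$. This is clear for $y=0$. Otherwise, $y=y_0+s_0d$ with $y_0\in N(d,\mu)$ and $s_0>0$. The polynomial $s\mapsto T(y_0+sd)$ is nonnegative and nondecreasing on $\mathbb R_+$ and vanishes at $s_0$. Hence it vanishes identically, which proves the claim.

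Write $x\in N$ as $y+sd$ with $y$ in a proper face $F$ of $N$. Then $T(x)\ge T(y)\ge0$. So $Z\cap N$ is the union of the sets $(Z\cap F)+\mathbb R_+d$, and the first assertion follows by induction. Induction also gives $z\in Z\cap F$ with $T(y)\ge c\|y-z\|^3$. Thus $T(x)\ge c\|x-(z+sd)\|^3$, where $z+sd\in Z\cap N$. ∎

On a pointed cone, the first assertion also holds for a nonnegative quadratic form: multiply it by $\langle e,\cdot\rangle$.

**Theorem 4.4.** *Let $K$ be a pointed polyhedral cone, $h$ be a homogeneous polynomial mapping of degree two, and $T(x):=\langle h(x),x\rangle$.*

(a) *For a linear mapping $B$, the sum $h+B$ is $q$-copositive on $K$ if and only if $T\ge0$ on $K$ and $\langle Bx,x\rangle$ is bounded below on every half-line in $K$ along which $T$ is constant.*

(b) *If $T\ge0$ on $K$, there are polyhedra $P_1,\dots,P_r\subseteq K$, depending only on $K$ and $T$, such that $h+B$ is $q$-copositive on $K$ if and only if $\langle Bx,x\rangle$ is bounded below on every $P_j$.*

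*Proof.* Put $Q(x):=\langle Bx,x\rangle$ and
$$\mathcal R:=\{(d,u)\in K\times K:T(d)=T[d,d,u]=T[d,u,u]=0\}.$$
These are the pairs for which $T$ is constant on $u+\mathbb R_+d$. The half-line condition in (a) says that, for all $(d,u)\in\mathcal R$,
$$Q(d)\ge0,\qquad\text{and}\qquad Q[d,u]\ge0\ \text{ if }Q(d)=0.\tag{4.4}$$

(a) Theorem 4.2(a) applies, and
$$\nabla^2\varphi(a)[d,u]=2Q[d,u]+6T[d,u,a].$$
Taking $a=0$ in (H2) and (H3) gives (4.4).

Conversely, suppose that $T\ge0$ and that (4.4) holds. If $T(d)=0$, then $(d,0)\in\mathcal R$, so $Q(d)\ge0$. Also $T[d,d,a]\ge0$ by (2.2). This proves (H2). Under the hypothesis of (H3), both of these numbers vanish. Then $Q[d,u]\ge0$ by (4.4) and $T[d,u,a]\ge0$ by (2.2), which proves (H3).

(b) We show that $\mathcal R$ is a finite union of products $Y\times U$ of polyhedral cones. Let $v_1,\dots,v_m$ generate $K$, and let $Z$ be the zero set of $T$ in $K$. For $d\in Z$, each $T[d,d,v_i]$ is nonnegative. By Lemma 4.3 and its quadratic version, for every index set $I$ the set
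$$Z_I:=\Big\{d\in Z:\sum_{i\in I}T[d,d,v_i]=0\Big\}$$
is a finite union of polyhedral cones. Fix generators $d_1,\dots,d_l$ of one of these cones, and let $I'\subseteq\{1,\dots,l\}$. By (2.2), each $T[d_j,u,u]$ is nonnegative for $u\in\mathrm{cone}\{v_i:i\in I\}$. Hence the zero set of $\sum_{j\in I'}T[d_j,u,u]$ in that cone is a finite union of polyhedral cones $U$. For each of them, $Y\times U\subseteq\mathcal R$ with $Y:=\mathrm{cone}\{d_j:j\in I'\}$.

These finitely many products cover $\mathcal R$. Indeed, given $(d,u)\in\mathcal R$, let $I$ be the support of a representation of $u$ by the $v_i$. Then $d\in Z_I$, and we take for $I'$ the support of a representation of $d$ in one of its cones.

Let the $P_j$ be the sets $u+Y$, where $Y\times U$ is one of the products and $u$ is zero or a generator of $U$. The form $T$ is constant on each $P_j$. If $h+B$ is $q$-copositive, then $Q$ is bounded below on each $P_j$ by (a) and Proposition 2.3(a). Conversely, boundedness on all $P_j$ gives (4.4) when $d\in Y$ and $u$ is zero or a generator of $U$. Linearity in $u$ extends it to $\mathcal R$. ∎

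*Example* 4.1. On $\mathbb R^2_+$, let $Bx=(-x_2,0)^\top$. For $h(x)=(x_1^2,0)^\top$, the form $T=x_1^3$ is constant on the half-line $x_1=1$, where $\langle Bx,x\rangle=-x_2$. So $h+B$ is not $q$-copositive, although it is $q$-copositive on every half-line. For $h(x)=(x_1x_2,0)^\top$, the form $T=x_1^2x_2$ is constant only on half-lines in the axes. In this case $h+B$ is $q$-copositive.

*Remark* 4.5. (i) If $\mathrm{int}(K^*)\ne\emptyset$, adding a bounded mapping does not affect $q$-copositivity. Theorems 4.2(a) and 4.4 therefore also decide it for quadratic mappings with bounded perturbations, such as [16, Example 4.3].

(ii) Polyhedrality cannot be dropped from Theorem 4.1. On $\{x:x_1\ge0,\ x_2\ge x_1^2\}$, the function $\varphi=-x_1x_2$ satisfies (H1)–(H3), but $\varphi(s,s^2)=-s^3$.

## 5. Affine minorants and orders of decrease.

We now describe the set
$$D(\varphi,K):=\{q\in\mathbb H:\varphi-\langle q,\cdot\rangle\text{ is bounded below on }K\}.$$
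It is empty unless $\varphi$ is linearly bounded below. Call a half-line $a+\mathbb R_+d\subseteq K$ *flat with slope* $\sigma$ if $\varphi(a+sd)=\varphi(a)+\sigma s$ for all $s\ge0$. Each flat half-line imposes the inequality $\langle q,d\rangle\le\sigma$ on $D(\varphi,K)$.

**Lemma 5.1.** *Let a cubic polynomial $\varphi$ be nonnegative on a pointed polyhedron $K$, and let $d\in K^\infty$ be a unit vector. There is a polyhedron $K_d\subseteq K$, with $d\in K_d^\infty$, that contains all $x\in K$ with $\|x\|$ large enough and $x/\|x\|$ close enough to $d$, and for which one of the following holds:*

(i) *$K$ contains a flat half-line with direction $d$ and slope $\sigma$, and $\varphi(y+sd)\ge\varphi(y)+\sigma s$ for all $y\in K_d$ and $s\ge0$;*

(ii) *for some $c>0$, we have $\varphi(y+sd)\ge\varphi(y)+cs^2$ for all $y\in K_d$ and $s\ge0$.*

*Proof.* We work in $\widehat K$, where $\Phi\ge0$. Put $\delta:=(d,0)$ and scale $e$ so that $\langle e,\delta\rangle=1$. For every $\mu$, the polyhedron $K_d:=\{x:(x,1)\in N(\delta,\mu)\}$ has the stated geometric properties. For $\eta=(y,1)$,
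$$\varphi(y+sd)=\varphi(y)+3s\,\Phi[\delta,\eta,\eta]+3s^2\,\Phi[\delta,\delta,\eta]+s^3\,\Phi(\delta).\tag{5.1}$$

If $\Phi(\delta)>0$, then for large $\mu$ continuity gives $\Phi[\delta,\eta,\eta]\ge0$ and $\Phi[\delta,\delta,\eta]\ge c\langle e,\eta\rangle\ge c'$ for $y\in K_d$. So (ii) holds.

Let $\Phi(\delta)=0$. The affine function $y\mapsto\Phi[\delta,\delta,\eta]$ is nonnegative on $K$ by (2.2). If it has no zero in $K$, it has a positive minimum there. Lemma 2.5 gives $\Phi[\delta,\eta,\eta]\ge0$ on $K_d$ for large $\mu$, and again (ii) holds.

Otherwise, its zeros form a face $F$ of $K$. The quadratic function $y\mapsto3\Phi[\delta,\eta,\eta]$ is nonnegative on $F$ by (2.2). By Proposition 2.3(a), it attains its minimum $\sigma$ at some $a\in F$. By (5.1), $a+\mathbb R_+d$ is flat with slope $\sigma$.

Put $\Theta:=\Phi-\sigma\Lambda$. By (4.2), we have $\Theta(\delta)=0$, $\Theta[\delta,\delta,\cdot]=\Phi[\delta,\delta,\cdot]$, and
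$$3\Theta[\delta,\xi,\xi]=3\Phi[\delta,\xi,\xi]-\sigma t^2.$$
The last expression is nonnegative whenever $\xi\in\widehat K$ and $\Phi[\delta,\delta,\xi]=0$. This follows from the choice of $\sigma$ if $t>0$, and from (2.2) if $t=0$. Lemma 2.5 now gives $\Theta(\eta+s\delta)\ge\Theta(\eta)$ on $K_d$ for large $\mu$, which is (i). ∎

**Theorem 5.2.** *For every cubic polynomial $\varphi$ and polyhedron $K$, the set $D(\varphi,K)$ is a possibly empty polyhedron. If (H1)–(H3) hold, then $K$ contains finitely many flat half-lines, with directions $d_j$ and slopes $\sigma_j$, such that*
$$D(\varphi,K)=\{q:\langle q,d_j\rangle\le\sigma_j\ \text{ for all }j\}.\tag{5.2}$$

*Proof.* By Theorem 4.1, we may assume that $\varphi$ is linearly bounded below. We need a finite family of flat half-lines whose inequalities imply $q\in D(\varphi,K)$. It suffices to find one for each pointed piece of $K$. On such a piece, adding an affine function makes $\varphi$ nonnegative, and shifts $D$ and the slopes consistently. So let $K$ be pointed and $\varphi\ge0$.

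We use induction on $\dim K$. For bounded $K$, the empty family works. In general, compactness of the set of unit vectors in $K^\infty$ shows that finitely many of the polyhedra $K_d$ cover $K$ up to a bounded set. For each of them, collect the half-line in Lemma 5.1(i), if that case occurs, and the families given by induction for its proper faces.

Let $q$ satisfy all the resulting inequalities. Write $x\in K_d$ as $y+sd$ by (2.3). Then
$$\varphi(x)-\langle q,x\rangle\ge\varphi(y)-\langle q,y\rangle+\rho(s),$$
where $\rho(s)=s(\sigma-\langle q,d\rangle)\ge0$ in case (i) and $\rho(s)=cs^2-s\langle q,d\rangle$ in case (ii). In both cases $\rho$ is bounded below. So is $\varphi(y)-\langle q,y\rangle$, because $y$ lies in a proper face of $K_d$. ∎

**Corollary 5.3.** *Let $K$ be a polyhedron.*

(a) *If $0\notin K$, a quadratic mapping $f$ is $q$-copositive on $K$ if and only if $\varphi(x)=\langle f(x),x\rangle$ satisfies (H1)–(H3) and the linear system in (5.2) is consistent.*

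(b) *For a cubic polynomial $\varphi$, the vectors $p$ for which $\min_{x\in K}\{\varphi(x)+\langle p,x\rangle\}$ is attained form a possibly empty polyhedron. The optimal value is continuous on it.*

*Proof.* (a) Some linear function is at least $1$ on $K$. Hence an affine minorant yields a linear one, and $q$-copositivity means that $D(\varphi,K)\ne\emptyset$.

(b) By Proposition 2.3(b), the set is $-D(\varphi,K)$. The optimal value is an upper semicontinuous concave function that is finite on this polyhedron, so it is continuous there [19, Theorem 10.2]. ∎

Put $m(r):=\min\{\varphi(x):x\in K,\ \|x\|\le r\}$. We say that $\varphi$ *decreases with order* $\kappa>0$ on $K$ if $cr^\kappa\le-m(r)\le c'r^\kappa$ for all large $r$.

**Theorem 5.4.** *A cubic polynomial $\varphi$ that is unbounded below on a polyhedron $K$ decreases with order*

- *$3$, if (H1) fails;*
- *$2$, if (H1) holds and (H2) fails;*
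- *$3/2$, if (H1) and (H2) hold and (H3) fails;*
- *$1$, if (H1)–(H3) hold.*

*Proof.* In the first three cases, the lower bound on $-m(r)$ comes from the half-lines and the parabola (4.3) in the proof of Theorem 4.1. In the last case, $0\notin D(\varphi,K)$, so (5.2) provides a flat half-line with negative slope.

The upper bound is trivial in the first case and is Theorem 4.1 in the last. For the other two, write $K=P+K^\infty$ with $P$ a polytope. For $a\in P$ and $y\in K^\infty$,
$$\varphi(a+y)\ge T(y)+\tfrac12\nabla^2\varphi(a)[y,y]-c'(1+\|y\|).$$
Under (H1), this is at least $-c'(1+\|y\|^2)$.

Assume (H2) as well. Let $z$ be a zero of $T$ in $K^\infty$ nearest to $y$, and put $\tau:=\|y-z\|\le\|y\|$. Then
$$\nabla^2\varphi(a)[y,y]\ge\nabla^2\varphi(a)[y-z,y+z]\ge-c'\tau\|y\|.$$
Using Lemma 4.3 and then minimizing over $\tau\ge0$, we obtain
$$\varphi(a+y)\ge c\tau^3-c'\tau\|y\|-c'(1+\|y\|)\ge-c'\big(1+\|y\|^{3/2}\big).\qquad∎$$

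The polynomials $-x_1^3$, $-x_1^2$, $x_1^3-x_1x_2$, and $-x_1$ realize the four orders on $\mathbb R^2_+$. As a consequence of the gap between $1$ and $3/2$, a quadratic mapping with $\langle f(x),x\rangle\ge-o(\|x\|^{3/2})$ at infinity on a polyhedron $K$ with $\mathrm{int}(K^*)\ne\emptyset$ is already $q$-copositive.

## 6. Related results for variational inequalities and cubic programs.

For quadratic mappings on polyhedra, the vector $q$ can be eliminated from Theorem 2.2. The normalization argument below is the one used in [10, 12, 16]. Lemma 5.1 allows its conclusion to be tested on half-lines.

**Theorem 6.1.** *Let $K$ be a polyhedron, $f$ be a nonconstant quadratic mapping, $p\in\mathbb H$, and $\mathcal S:=\mathrm{SOL}(f^\infty,K^\infty,0)$. Suppose that, for some $\hat x\in K$, the polynomial $\psi(x):=\langle f(x)+p,x-\hat x\rangle$ satisfies (H1)–(H3) and tends to $+\infty$ along every half-line in $K$ with direction in $\mathcal S$. Then $\mathrm{SOL}(f,K,p)$ is nonempty and compact.*

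*Proof.* The VI has a solution on the intersection of $K$ with any closed ball centered at $\hat x$ [6]. A solution in the interior of the ball solves $\mathrm{VI}(f,K,p)$. So, if the closed set $\mathrm{SOL}(f,K,p)$ is empty or unbounded, there are $x^k\in K$ with $r_k:=\|x^k-\hat x\|\to\infty$ and
$$\langle f(x^k)+p,y-x^k\rangle\ge0\quad\forall y\in K\text{ with }\|y-\hat x\|\le r_k.$$
We may assume that $x^k/r_k\to d\in K^\infty$. Taking $y=\hat x$ gives $\psi(x^k)\le0$. Since $\psi$ is linearly bounded below, it follows that $\langle f^\infty(d),d\rangle=0$. Taking $y=\hat x+r_kv$ for a unit vector $v\in K^\infty$ then gives $\langle f^\infty(d),v\rangle\ge0$. Hence $d\in\mathcal S$.

Pass to a subsequence lying in one pointed piece of $K$, and choose an affine function $l$ with $\varphi:=\psi+l\ge0$ on that piece. Apply Lemma 5.1. For large $k$, we have $x^k\in K_d$, and formula (2.3) gives $x^k=y^k+s_kd$ with $y^k\in K_d$ and $s_k/r_k\to1$.

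Since $\varphi(x^k)\le l(x^k)=O(r_k)$, case (ii) is impossible. In case (i), we get $\sigma s_k\le l(x^k)$, and so $\sigma\le\langle\nabla l,d\rangle$. Then $\psi$ is nonincreasing on a half-line with direction $d\in\mathcal S$, a contradiction. ∎

The hypotheses of Theorem 2.2 give $\psi(x)\ge\langle p+q,x\rangle-\langle p,\hat x\rangle$. For quadratic mappings on polyhedra, they therefore imply those of Theorem 6.1. The converse is false.

*Example* 6.1. Let $K=\mathbb R^2_+$ and $f(x)=(x_1-x_2)(x_2,-x_1)^\top+(x_2,x_1)^\top$. Then $\langle f(x),x\rangle=2x_1x_2$ and $\mathcal S=\mathbb R_+(1,1)^\top$. Theorem 6.1 applies with $\hat x=0$ for every $p$. Definition 2.1 forces $q\le0$, so Theorem 2.2 requires $p_1+p_2>0$.

We next apply Theorem 3.1 near a point of $K$. Given $\bar x\in K$, write
$$\varphi(\bar x+v)-\varphi(\bar x)=\ell(v)+Q(v)+T(v)$$
with forms of degrees one, two, and three. Let $C:=\mathbb R_+(K-\bar x)$ be the tangent cone and $G:=C\cap\ker\ell$ be the critical cone.

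**Theorem 6.2.** *A point $\bar x$ of a polyhedron $K$ is a local minimizer of a cubic polynomial $\varphi$ on $K$ if and only if*

(a) *$\ell\ge0$ on $C$ and $Q\ge0$ on $G$; and*

(b) *$J_T(d,u,w)\succeq0$ for all $d,u,w\in G$ such that*
$$Q[d,d]=Q[d,u]=Q[d,w]=Q[u,u]=Q[u,w]=0.$$

*Proof.* For a triple $(d,u,w)$, put $v_\varepsilon:=d+\varepsilon^2u+\varepsilon^3w$. Then
$$Q(v_\varepsilon)=Q[d,d]+2\varepsilon^2Q[d,u]+2\varepsilon^3Q[d,w]+\varepsilon^4Q[u,u]+2\varepsilon^5Q[u,w]+\varepsilon^6Q[w,w].\tag{6.1}$$

Let $\bar x$ be a local minimizer. Condition (a) follows by restriction to rays. Since $Q+T\ge0$ near $0$ in $G$, homogeneity gives $T(v)\ge-c\|v\|Q(v)$ on $G$. For a triple as in (b), we get $T(v_\varepsilon)\ge-c'\varepsilon^6$ for small $\varepsilon>0$. By (2.1), $J_T(d,u,w)\succeq0$.

Conversely, assume (a) and (b). They pass to subcones, so we may suppose that $C$ is pointed. By Lemma 2.4, $R:=Q+\mu\langle e,\cdot\rangle\ell$ is nonnegative on $C$ for some $\mu$. Put
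$$\Psi(v):=\langle e,v\rangle R(v)+\langle e,v\rangle^2\ell(v).$$
Suppose that $(d,u,w)$ is an obstruction of index $i$ for $\Phi=T$ and this $\Psi$. Then $d\ne0$ and $\Psi(v_\varepsilon)=o(\varepsilon^{n_i})$, where $(n_1,\dots,n_5)=(0,2,3,4,5)$. Both terms of $\Psi$ are nonnegative. Hence $\ell(v_\varepsilon)$, $R(v_\varepsilon)$, and $Q(v_\varepsilon)$ are all $o(\varepsilon^{n_i})$. By (6.1), condition (b) is violated, for $i=1,\dots,5$ respectively, by the triple
$$(d,0,0),\quad(d,0,u),\quad(d,0,w),\quad(d,u,0),\quad(d,u,w).$$
So there is no obstruction, and Theorem 3.1 gives $T\ge-\lambda\Psi$ on $C$. With $\rho:=\langle e,v\rangle$, we obtain
$$\ell(v)+Q(v)+T(v)\ge(1-\mu\rho-\lambda\rho^2)\,\ell(v)+(1-\lambda\rho)\,R(v)\ge0$$
for all small $v\in C$. ∎

For $T=0$, this is the theorem of [3, 17]. For $K=\mathbb H$, condition (b) reduces under (a) to $T[d,d,\cdot]=0$ for all $d$ in the kernel of $Q$, which is the condition of [1]. With constraints, the fifth entry of $J_T$ is needed.

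*Example* 6.2. Let $\varphi=x_3^2+x_2^3-x_1x_2x_3$, $K=\mathbb R^3_+$, and $\bar x=0$. Condition (a) holds, and so does (b) for the first four entries of $J_T$. However, $J_T(e_1,e_2,e_3)=(0,0,0,0,-\frac16)$. Accordingly, $\varphi(s,s^2/8,s^3/16)=-s^6/512$.

## 7. Comparison with mappings of degree three.

The degree restriction in Theorems 4.2(b), 5.2, and 5.4 cannot be relaxed, even on the nonnegative orthant.

**Theorem 7.1.**

(a) *For every rational $\kappa\in(0,2)$, there is a polynomial mapping $f$ of degree three, in some dimension $n$, such that $\langle f(x),x\rangle$ decreases with order $\kappa$ on $\mathbb R^n_+$.*

(b) *For every $n\ge3$, there is a polynomial mapping of degree three that is $q$-copositive on the intersection of $\mathbb R^n_+$ with every affine hyperplane, but not on $\mathbb R^n_+$.*

(c) *There is a nonnegative quartic form $W$ for which $D(W,\mathbb R^3_+)$ is not closed.*

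*Proof.* Let $k\ge2$ and use coordinates $x_0,\dots,x_k$. Put
$$W(x):=x_k^4+\sum_{0\le a<b\le k-1}(x_ax_{b+1}-x_{a+1}x_b)^2.$$
If $W(x)=0$, then $x_k=0$ and $x_{a+1}^2=x_ax_{a+2}$ for all $a\le k-2$. So $W$ vanishes in the orthant only on $\mathbb R_+e_0$.

Choose indices $i,j$ with $\beta:=(i+j)/(2k)\in(0,1)$, and define
$$f(x):=\tfrac14\nabla W(x)-x_je_i,\qquad\varphi(x):=\langle f(x),x\rangle=W(x)-x_ix_j.$$
On the part of the orthant where $x_0\le\max_{b\ge1}x_b$, we have $W\ge c\|x\|^4$, and $\varphi$ is bounded below. On the rest, write $x=sv$ with $s=x_0$, $v_0=1$, and $0\le v_b\le1$. Put $t:=v_1$ and $\omega:=W(v)^{1/2}$, which is bounded. The terms with $a=0$ give $|v_{b+1}-tv_b|\le\omega$, and the first term gives $v_k\le\omega^{1/2}$. Consequently,
$$|v_b-t^b|\le k\omega,\qquad t^k\le c\,\omega^{1/2},\qquad v_b\le c\,\omega^{b/(2k)}\quad(0\le b\le k).\tag{7.1}$$

(a) Put $\kappa:=4(1-\beta)/(2-\beta)$. Using (7.1) and minimizing over $\omega\ge0$, we get
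$$\varphi(x)\ge s^4\omega^2-cs^2\omega^\beta\ge-c's^\kappa.$$
On the curve $x=s(1,t,\dots,t^k)$ with $t^{4k-i-j}=1/(2s^2)$, we have $\varphi(x)=-\frac12s^2t^{i+j}=-cs^\kappa$. So $\varphi$ decreases with order $\kappa$. Every rational $\beta\in(0,1)$ occurs, and hence so does every rational $\kappa\in(0,2)$.

(b) Take $k=n-1$, $i=0$, and $j=k$. Then $\kappa=4/3$, so $f$ is not $q$-copositive on the orthant. On a hyperplane $\sum_b\alpha_bx_b=\theta$, (7.1) gives
$$\Big|\sum_b\alpha_bt^b\Big|\le c\,(s^{-1}+\omega).$$
The polynomial on the left is nonzero and has degree at most $k$. Its absolute value is therefore at least $c't^k$ on some interval $[0,t_0]$ with $t_0>0$. Thus $v_k\le c(s^{-1}+\omega)$ for $t\le t_0$. The same bound holds for $t\ge t_0$, since $\omega$ is then bounded away from zero by (7.1). Hence
$$\varphi(x)=s^4\omega^2-s^2v_k\ge(s^2\omega)^2-c\,s^2\omega-cs\ge-c^2/4-cs.$$
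So $\varphi$ is linearly bounded below on the section. As in the proof of Theorem 4.2(a), $f$ is $q$-copositive there.

(c) Take $k=2$ and $q_\varepsilon:=(-\varepsilon,1,0)^\top$. For $\varepsilon>0$, the function $W-\langle q_\varepsilon,\cdot\rangle$ is nonnegative where $x_1\le\varepsilon x_0$, and $W\ge c\|x\|^4$ on the rest of the orthant. So $q_\varepsilon\in D(W,\mathbb R^3_+)$. At $x=(s^2,s,1)$, however, $W(x)-\langle q_0,x\rangle=1-s$. Hence $q_0\notin D(W,\mathbb R^3_+)$. ∎

Homogenizing the example in (b) shows that Theorem 3.1(b) has no analogue for quartic forms with any fixed number of generators.

## 8. Conclusions.

Domination of one cubic form by a nonnegative one on a polyhedral cone is decided by triples of vectors. This gives necessary and sufficient conditions for the $q$-copositivity of quadratic mappings on polyhedra and for local minimality in linearly constrained cubic programs. The same method shows that the slopes of the affine minorants of a cubic on a polyhedron form a polyhedron, and that only four orders of decrease occur.

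The question of [16] is not settled here for general weakly homogeneous mappings. By section 7, an answer cannot rest on sections of bounded dimension, even for polynomial mappings of degree three. Our criteria include copositivity as one of their conditions, so we make no claim of polynomial running time. The proofs use compactness, and effective bounds on $\lambda$ in Theorem 3.1 and on the number of half-lines in (5.2) remain to be found.
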